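# The Value of Delaying Route Assignments in Network Revenue Management with Flexible Products

Claude

*Autonomous unpublished manuscript*

A flexible product can be served through any one of several routes. The firm may pick the route at the time of sale or wait until the end of the selling horizon. Zhu and Topaloglu (2022) ask how much revenue waiting is worth. We determine the worst-case answer in their model, where customers in different periods choose independently under a substitutable choice model. Let $R\ge2$ bound the number of routes per product, let $\rho$ bound the ratio of any two product revenues, and let $\lambda(x)\sim\ln x/\ln\ln x$ solve $\lambda^\lambda=x$. We show that delaying the assignments multiplies the optimal expected revenue by at most $(1+\ln\rho)\,\lambda(2R)$, regardless of the size of the network, the lengths of the routes, the capacities and the horizon. If routes must be assigned at $K$ predetermined periods, then the worst-case ratio is $\min\{K,(1+\ln\rho)\,\lambda(2R)\}$ up to an absolute constant factor. This factor tends to one as $R$ grows, uniformly in $\rho$ and $K$. With equal revenues, the worst-case ratio between delayed and immediate assignments is $\lambda(R)+o(1)$. For fixed $\rho$, we also show that the relative value of delay vanishes, uniformly over all networks, as the expected number of sales per flexible route grows. These results compare optimal revenues, and the policies in our proofs need not be computable in polynomial time.

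## 1. Introduction

A firm that sells a flexible product keeps the right to decide how to deliver it. An airline can choose the connecting airport, and a home service company can choose the hour of the visit. This right is most useful when exercised late, after the remaining demand is known. Customers, however, want to know their itinerary or appointment when they book. Late assignments also complicate operations, since every sale requires checking that all outstanding customers can still be routed.

Zhu and Topaloglu (2022) model this tradeoff on a general network, with routes assigned immediately, periodically or at the end of the horizon. They measure the benefit of delay numerically and pose the problem of bounding it from above and below. Their analysis implies that delay gains a factor of at most $1+L$, where $L$ is the largest number of resources in a route. This bound does not reflect how much flexibility the firm has. It grows with $L$ even if every product has only two routes, and it does not apply when feasibility is determined by, say, a vehicle routing problem.

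**Contributions.** We show that the value of delay is controlled by the number of alternatives that the firm has for each customer. Let $R\ge2$ bound the number of routes per product and $\rho$ bound the ratio of any two product revenues. For $x\ge1$, let $\lambda(x)\ge1$ solve $\lambda^\lambda=x$. Our main result, Theorem 4.1, is that immediate assignments can obtain at least a fraction
$$\frac{1}{(1+\ln\rho)\,\lambda(2R)}$$
of the optimal expected revenue under delayed assignments. No other feature of the instance enters. For example, with equal revenues, delay gains a factor of at most $2$ when products have two routes, and less than $2.75$ when they have eight. The proof needs independent customers and substitutable choices. About the network, it uses only that canceling a sale preserves feasibility.

Theorem 6.1 shows that this bound is tight and gives the tradeoff with the frequency of assignments. With $K$ assignment periods, the worst-case ratio is
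$$\min\{K,\ (1+\ln\rho)\,\lambda(2R)\}$$
up to an absolute constant factor, for all $R\ge2$, $\rho$ and $K$. The factor tends to one as $R\to\infty$, uniformly in $\rho$ and $K$. With equal revenues and immediate assignments, the worst-case ratio is $\lambda(R)$ up to an additive error that vanishes as $R\to\infty$. Theorem 7.1 gives an additive bound on the value of delay that is also free of the network and is tight up to a logarithmic term.

Our approach runs the optimal delayed policy on a fictitious sales path, which we generate one period at a time alongside the real one. When a real customer buys, we give her a route drawn from the conditional distribution of the route that the delayed policy will eventually pick. Such a promise biases the fictitious future, so some later fictitious sales cannot be matched to real customers. An exact identity equates the total bias with the entropy of the promises, which is at most $\ln R$ per *real* sale. Losing many sales requires a large bias, and a large bias requires many real sales. Balancing these two facts gives the equation that defines $\lambda$.

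Two limitations are worth stating. Our policy uses conditional distributions under an optimal delayed policy, so it bounds the gap between two optimal values without giving an efficient algorithm. Also, the instances in Theorem 6.1 are very large and have long routes. When routes are short, $1+L$ can be the better bound.

**Related Literature.** Gallego and Phillips (2004) introduce flexible products, and Gallego et al. (2004) give asymptotically optimal policies on a fixed network. Petrick et al. (2010) compare control mechanisms that differ in when they commit to an assignment. Fay and Xie (2015) study the timing of assignments in a two-period model. Koch et al. (2017) identify cases in which an immediate assignment is optimal. The bound $1+L$ follows from Appendix C of Zhu and Topaloglu (2022), who extend the method of Ma et al. (2020). We know of no earlier bound on the value of delay that depends only on $R$ and $\rho$.

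The closest work technically is on prophet inequalities under downward-closed constraints. Rubinstein (2016) obtains a ratio polylogarithmic in the number $n$ of items by tracking the probability that past selections extend to a good solution. Rubinstein and Singla (2026) give a nearly matching lower bound, and Zhang (2026) shows that the ratio is $\Theta(\ln^2n/\ln\ln n)$. Zhang and Zhang (2026) obtain $O(\ln k/\ln\ln k)$ for systems with $k$ maximal sets. These results compare with the hindsight optimum, so their ratios must grow with the instance even without flexibility. We compare two policies that both make their sales online, which allows the instance size to drop out.

Our lower bounds draw on two earlier constructions. Marinkovic et al. (2023) place a random conflict between each pair of customers. Read in our terms, their instance already gives a lower bound of order $\ln R/\ln\ln R$ with equal revenues. Rubinstein and Singla (2026) and Zhang (2026) use layers of geometrically increasing values, with summable effects between layers in the latter paper. We combine these ideas to obtain the sharp constant and the joint dependence on $R$, $\rho$ and $K$.

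Our upper bound uses the coordinate-by-coordinate coupling of Marton (1986), applied to a distribution that the policy's own promises keep changing. Charging the losses of posterior sampling to an entropy is the idea of Russo and Van Roy (2016), and Kesselheim et al. (2026) design online algorithms from the posterior of an offline solution. Lemma 5.3 is a convenient form of a Pinsker-type inequality, in the spirit of Vajda (1970). The factor $1+\ln\rho$ comes from a standard threshold argument and is familiar from Ball and Queyranne (2009).

**Organization.** Section 2 states the model. Section 3 constructs the fictitious sales path, Section 4 turns it into a policy, and Section 5 proves the guarantee. Section 6 treats periodic assignments and lower bounds. Section 7 gives the additive bound, and Section 8 concludes.

## 2. Problem Formulation

We work in the model of Zhu and Topaloglu (2022). Resource $i\in\mathcal L$ has capacity $c_i$. Product $j\in\mathcal J$ has revenue $f_j>0$ and a set of routes $\mathcal R_j$. Route $p$ consumes $a_{ip}\in\{0,1\}$ units of resource $i$. All sets are finite. Writing $y_{jp}$ for the number of sales of product $j$ served through route $p$, the feasible assignments are
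$$\mathcal Y=\Big\{\boldsymbol y\ge\boldsymbol 0\text{ integer}:\ \sum_{j\in\mathcal J}\sum_{p\in\mathcal R_j}a_{ip}\,y_{jp}\le c_i\quad\forall\,i\in\mathcal L\Big\}.$$
We let $f_{\min}$ and $f_{\max}$ be the extreme revenues, and assume that $|\mathcal R_j|\le R$ for all $j$ and $f_{\max}/f_{\min}\le\rho$.

In each period $t\in\mathcal T=\{1,\dots,T\}$, the firm offers an assortment $S\subseteq\mathcal J$. Given $S$, and independently of the past, the customer buys $j\in S$ with probability $\phi_{jt}(S)$ and otherwise buys nothing. We set $\phi_{jt}(S)=0$ for $j\notin S$. Choices are substitutable, meaning that $\phi_{jt}(S)\ge\phi_{jt}(S')$ whenever $j\in S\subseteq S'$.

A *schedule* is a set $\mathcal A\subseteq\mathcal T$ containing $T$. At the end of each period in $\mathcal A$, all sales without a route receive one irrevocably. A product may be offered only if, after selling it, the routes already given can be completed to an assignment in $\mathcal Y$. Let $\mathsf{Rev}(\mathcal A)$ be the optimal expected revenue. The two extremes are
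$$\mathsf{Del}=\mathsf{Rev}(\{T\}),\qquad \mathsf{Imm}=\mathsf{Rev}(\mathcal T).$$
A firm can always choose a route early and announce it later, so $\mathsf{Imm}\le\mathsf{Rev}(\mathcal A)\le\mathsf{Del}$. Each of these problems is a finite Markov decision process, in which randomization and memory do not increase the optimal value.

It is convenient to let a firm that makes immediate assignments refuse a customer after seeing her choice. With this option, its dynamic program is
$$J_t(\boldsymbol y)=\max_{S\subseteq\mathcal J}\sum_{j\in S}\phi_{jt}(S)\,[\Delta_{jt}(\boldsymbol y)]^++J_{t+1}(\boldsymbol y),\qquad J_{T+1}=0.$$
Here $\Delta_{jt}(\boldsymbol y)$ is the maximum of $f_j+J_{t+1}(\boldsymbol y+\boldsymbol e_{jp})-J_{t+1}(\boldsymbol y)$ over the routes $p\in\mathcal R_j$ with $\boldsymbol y+\boldsymbol e_{jp}\in\mathcal Y$, and is $-\infty$ if there is none. By substitutability, removing from $S$ all products with $\Delta_{jt}(\boldsymbol y)\le0$ does not decrease the objective. Hence some optimal policy never refuses, and $J_1(\boldsymbol 0)=\mathsf{Imm}$. This is our only use of substitutability.

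## 3. Shadow Sales Process

Fix a deterministic optimal policy for the schedule $\{T\}$. Let $X_t\in\mathcal J\cup\{0\}$ be the product that it sells in period $t$, where $0$ means no sale. We call $X=(X_1,\dots,X_T)$ the *shadow path*. The policy offers an assortment $S_t(X_{<t})$, and we write
$$P_t(j)=\mathbb P\{X_t=j\mid X_{<t}\},\qquad j\in\mathcal J\cup\{0\}.$$
Thus $P_t(j)=\phi_{jt}(S_t(X_{<t}))$ for $j\in\mathcal J$. If $X_t\ne0$, then this sale eventually receives a route $Y_t\in\mathcal R_{X_t}$. The routes are functions of the whole path $X$, and together they are feasible.

We now define a *record* $O=(O_0,O_1,\dots,O_T)$, which reveals the shadow path one period at a time along with the routes of some sales. The construction has two inputs. One is a *target set* $\mathcal J^\circ\subseteq\mathcal J$. The other is an initial entry $O_0$, which may be any function of $X$ and is a constant until Section 7. Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$, independent of $X$. Having defined $O_{<t}=(O_0,\dots,O_{t-1})$, we carry out three steps.

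- Compute the distribution of the next shadow outcome given the record:
$$Q_t(j)=\mathbb P\{X_t=j\mid O_{<t}\},\qquad j\in\mathcal J\cup\{0\}.$$
- Decide whether to mark the sale: set $B_t=\mathbf 1_{(U_t<\alpha_t)}$, where
$$\alpha_t=\mathbf 1_{(X_t\in\mathcal J^\circ)}\,\min\{1,\ P_t(X_t)/Q_t(X_t)\}.$$
- Reveal the route of a marked sale: set $O_t=(X_t,B_t,Z_t)$, where $Z_t=Y_t$ if $B_t=1$ and $Z_t=\varnothing$ otherwise.

Since $O_{<t}$ contains $X_{<t}$, both $P_t$ and $Q_t$ are functions of $O_{<t}$. They differ because the record carries information about the future of $X$. Almost surely, $Q_t(X_t)>0$, and $Q_t(j)=0$ whenever $P_t(j)=0$. Since $U_t$ is independent of $(X,O_{<t})$, we have
$$\mathbb P\{X_t=j,\ B_t=1\mid O_{<t}\}=\min\{P_t(j),Q_t(j)\}\qquad\forall\,j\in\mathcal J^\circ.\tag{1}$$
Also, $\mathbb E\,Q_t(j)=\mathbb E\,P_t(j)=\mathbb P\{X_t=j\}$. With the convention $0\ln(0/\cdot)=0$, the inequality $u\ln u\ge u-1$ therefore gives
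$$\mathbb E\Big[Q_t(j)\ln\frac{Q_t(j)}{P_t(j)}\Big]\ \ge\ \mathbb E[Q_t(j)-P_t(j)]\ =\ 0\qquad\forall\,j\in\mathcal J\cup\{0\}.\tag{2}$$

## 4. Immediate Assignment Policy

The marked sales can be made to real customers. Our policy maintains a record, starting with a draw $o_0$ from the distribution of $O_0$. In period $t$, its record $o_{<t}$ determines $S_t$, $P_t$ and $Q_t$, and it proceeds as follows.

- It offers $S_t$. If the customer chooses $j\in\mathcal J^\circ$, then it sells with probability $\min\{1,Q_t(j)/P_t(j)\}$. It refuses all other requests.
- If it sells $j$, then it draws $o_t$ from the distribution of $O_t$ given $O_{<t}=o_{<t}$, $X_t=j$ and $B_t=1$. It immediately gives the customer the route in $o_t$.
- If it makes no sale, then it draws $o_t$ from the distribution of $O_t$ given $O_{<t}=o_{<t}$ and $B_t=0$.

In the last case, the record may contain a shadow sale that has no real counterpart. Running this policy with a suitable target set gives our main result.

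**Theorem 4.1 (Performance Guarantee)** *In every instance with at most $R$ routes per product and $f_{\max}/f_{\min}\le\rho$, we have*
$$\mathsf{Del}\ \le\ (1+\ln\rho)\,\lambda(2R)\ \mathsf{Imm}.$$

We prove the theorem in the next section, in three steps. First, the policy is feasible and reproduces the marked sales. Second, the total divergence between $Q_t$ and $P_t$ is at most $\ln R$ per marked sale. Third, if only a fraction $1/\gamma$ of the shadow sales in the target set are marked, then the divergence is at least about $\ln\gamma$ per such shadow sale. Together, these give $\ln\gamma\lesssim(\ln R)/\gamma$.

The proof uses only one property of $\mathcal Y$: it is closed under decreasing the coordinates of $\boldsymbol y$. Theorem 4.1 therefore holds for every feasibility rule with this property. For example, the routes may be appointment windows, and feasibility may mean that a fleet can visit all customers within their windows, provided that a visit can always be skipped.

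The same observation covers partial disclosure. Suppose that each buyer must be given a shortlist of at most $k$ routes containing her final one. Partition each $\mathcal R_j$ into cells of size at most $k$, treat the cells as routes, and call an assignment to cells feasible if it can be refined to one in $\mathcal Y$. The theorem then applies with $\lceil R/k\rceil$ in place of $R$.

## 5. Performance Guarantee

We first connect the policy with the record.

**Lemma 5.1 (Simulation)** *The record of the policy has the same distribution as $O$, its real sales are the marked sales, and its route assignments are feasible.*

*Proof:* We use induction over the periods. Given a record $o_{<t}$ of positive probability, the policy sells $j\in\mathcal J^\circ$ with probability $P_t(j)\min\{1,Q_t(j)/P_t(j)\}$, which equals the right side of (1). It thus makes no sale with probability $\mathbb P\{B_t=0\mid O_{<t}=o_{<t}\}$. In each case, it draws $o_t$ from the corresponding conditional distribution of $O_t$. This proves the first two claims.

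In particular, the record of the policy is always the beginning of a complete record of positive probability. That record contains a shadow path $x$, and its revealed routes are those that the delayed policy assigns on $x$. The real assignments are therefore a subset of a feasible assignment. ■

Next, we compute the total divergence. We write $\mathsf{Ent}$ for Shannon entropy with natural logarithms.

**Lemma 5.2 (Information Identity)** *We have*
$$\sum_{t\in\mathcal T}\ \sum_{j\in\mathcal J\cup\{0\}}\mathbb E\Big[Q_t(j)\ln\frac{Q_t(j)}{P_t(j)}\Big]\ =\ \mathsf{Ent}(O_0)+\sum_{t\in\mathcal T}\mathsf{Ent}(Z_t\mid O_{<t},X_t,B_t).\tag{3}$$

*Proof:* Fix a complete record $o$ of positive probability, with entries $o_t=(x_t,b_t,z_t)$. It determines each $P_t$, $Q_t$ and $\alpha_t$. Let $\sigma_t=\alpha_t$ if $b_t=1$ and $\sigma_t=1-\alpha_t$ otherwise. We compute $\mathbb P\{O=o\}$ in two ways.

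The entry $O_0$ and all routes are functions of $X$. By induction on $t$, we have $O=o$ exactly when $X=x$ and each $U_t$ lies in an interval of length $\sigma_t$ determined by $o$. Therefore,
$$\mathbb P\{O=o\}=\prod_{t\in\mathcal T}P_t(x_t)\,\sigma_t.$$
On the other hand, let $\pi_0=\mathbb P\{O_0=o_0\}$ and $\pi_t=\mathbb P\{Z_t=z_t\mid O_{<t}=o_{<t},X_t=x_t,B_t=b_t\}$. Revealing the entries of the record in order gives
$$\mathbb P\{O=o\}=\pi_0\prod_{t\in\mathcal T}Q_t(x_t)\,\sigma_t\,\pi_t.$$
Comparing the two expressions, we get $\sum_{t=1}^T\ln(Q_t(x_t)/P_t(x_t))=\sum_{t=0}^T\ln(1/\pi_t)$. Averaging over $o$ gives (3), because $X_t$ has distribution $Q_t$ given $O_{<t}$. ■

The following inequality relates divergence to lost sales.

**Lemma 5.3 (Divergence Bound)** *For all $u\ge0$ and $\gamma>0$, we have*
$$u\ln u\ \ge\ (1+\ln\gamma)\,u-\gamma\min\{u,1\}-\gamma e^{-\gamma}.$$

*Proof:* By convexity, $u\ln u\ge(1+\ln v)\,u-v$ for every $v>0$. Take $v=\gamma$ if $u\ge1$ and $v=\gamma e^{-\gamma}$ if $u<1$. ■

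We now compare the numbers of shadow and real sales. Let
$$D=\sum_{t\in\mathcal T}\mathbb P\{X_t\in\mathcal J^\circ\},\qquad A=\sum_{t\in\mathcal T}\mathbb P\{B_t=1\}.$$

**Proposition 5.4 (Sales Guarantee)** *If $O_0$ is constant, then $A\ge D/\lambda(2R)$ for every target set.*

*Proof:* Assume $D>0$. Given $(O_{<t},X_t,B_t)$, the variable $Z_t$ takes at most $R$ values if $B_t=1$ and one value otherwise. Thus the right side of (3) is at most $A\ln R$. For every $\gamma>0$,
$$\begin{aligned}
A\ln R\ &\overset{(a)}{\ge}\ \sum_{t\in\mathcal T}\sum_{j\in\mathcal J^\circ}\mathbb E\Big[Q_t(j)\ln\frac{Q_t(j)}{P_t(j)}\Big]\\
&\overset{(b)}{\ge}\ \sum_{t\in\mathcal T}\sum_{j\in\mathcal J^\circ}\mathbb E\Big[(1+\ln\gamma)\,Q_t(j)-\gamma\min\{P_t(j),Q_t(j)\}-\gamma e^{-\gamma}P_t(j)\Big]\\
&\overset{(c)}{=}\ (1+\ln\gamma-\gamma e^{-\gamma})\,D-\gamma A.
\end{aligned}$$
Here $(a)$ uses (3) and drops terms that are nonnegative by (2). Step $(b)$ is Lemma 5.3 with $u=Q_t(j)/P_t(j)$, multiplied by $P_t(j)$. Step $(c)$ uses (1) and $\mathbb E\,Q_t(j)=\mathbb E\,P_t(j)=\mathbb P\{X_t=j\}$.

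Taking $\gamma=1$ shows that $A>0$. Taking $\gamma=D/A\ge1$ and dividing by $A$ then gives
$$\gamma\ln\gamma\ \le\ \ln R+\gamma^2e^{-\gamma}\ \le\ \ln R+4e^{-2}\ <\ \ln(2R).$$
Hence $D/A\le\lambda(2R)$. ■

**Proof of Theorem 4.1:** Let $D(\theta)$ be the expected number of sales with revenue at least $\theta$ under the delayed policy. Run our policy with $\mathcal J^\circ=\{j:f_j\ge\theta\}$. By Lemma 5.1 and Proposition 5.4, it earns at least $\theta D(\theta)/\lambda(2R)$. Refusals do not increase the optimal revenue, so $D(\theta)\le\lambda(2R)\,\mathsf{Imm}/\theta$. Therefore,
$$\mathsf{Del}=f_{\min}\,D(f_{\min})+\int_{f_{\min}}^{f_{\max}}D(\theta)\,d\theta\ \le\ (1+\ln\rho)\,\lambda(2R)\,\mathsf{Imm}.\qquad■$$

## 6. Periodic Route Assignments

Let $V(R,\rho,K)$ be the supremum of $\mathsf{Del}/\mathsf{Rev}(\mathcal A)$ over all instances with at most $R$ routes per product and $f_{\max}/f_{\min}\le\rho$, and all schedules with $|\mathcal A|\le K$ and $\mathsf{Rev}(\mathcal A)>0$. This function is nondecreasing in each argument. We allow $K=\infty$, which gives the supremum of $\mathsf{Del}/\mathsf{Imm}$.

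**Theorem 6.1 (Worst-Case Value of Delay)** *There are constants $\kappa_R$, with $\inf_{R\ge2}\kappa_R>0$ and $\lim_{R\to\infty}\kappa_R=1$, such that for all $R\ge2$, $\rho\ge1$ and $K\in\{1,2,\dots,\infty\}$,*
$$\kappa_R\,\min\{K,\ (1+\ln\rho)\,\lambda(2R)\}\ \le\ V(R,\rho,K)\ \le\ \min\{K,\ (1+\ln\rho)\,\lambda(2R)\}.$$
*Furthermore, $V(R,1,\infty)-\lambda(R)\to0$ as $R\to\infty$.*

In particular, no bound in terms of $R$ alone is possible. With two routes per product, the worst-case ratio is of order $1+\ln\rho$.

**Upper Bound:**

The second term in the minimum follows from Theorem 4.1 and $\mathsf{Rev}(\mathcal A)\ge\mathsf{Imm}$. For the first, the schedule splits the horizon into at most $K$ intervals, and the optimal delayed policy earns at least $\mathsf{Del}/K$ in one of them. Simulate that policy on fictitious customers until this interval begins, run it on the real customers during the interval, and offer nothing at other times. The real sales are a subset of a feasible collection, so they can be routed at the end of the interval. Hence $\mathsf{Rev}(\mathcal A)\ge\mathsf{Del}/K$.

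**Hard Instances:**

All our lower bounds come from one family of instances. The horizon consists of $K$ blocks, each worth the same total revenue. Every customer clashes at random with some routes of the customers in earlier blocks, and only a limited number of clashes are tolerated. A firm that waits can find routes with very few clashes. A firm that has committed to its routes finds that most later customers clash with them.

The family is indexed by block revenues $f_1,\dots,f_K>0$ and clash intensities $h_{km}\ge0$ for $1\le k<m\le K$. Define
$$H_{km}=\sum_{m'=m}^K\frac{f_k}{f_{m'}}\,h_{km'},\qquad\beta_{km}=\frac{f_m}{f_k}\,(1+H_{km})\,(1-e^{-H_{km}})^R.\tag{4}$$
Let $\Gamma$ be the maximum of $g_1+\dots+g_K$ over all $\boldsymbol g\in[0,1]^K$ satisfying
$$g_m\ \le\ \exp\Big(-\sum_{k\le\tau}h_{km}\,g_k\Big)+\sum_{k\le\tau}\beta_{km}\qquad\forall\,1\le\tau<m\le K.\tag{5}$$
We interpret $g_k$ as the fraction of block $k$ that a periodic policy serves. The exponential is the fraction of block $m$ that clashes with no route fixed by the end of block $\tau$. The last sum accounts for the tolerated clashes.

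**Proposition 6.2 (Hard Instances)** *If $\max_kf_k/\min_kf_k\le\rho$, then $V(R,\rho,K)\ge K/\Gamma$.*

We prove the proposition in Appendix A. It reduces the rest of Theorem 6.1 to choosing the parameters and bounding the deterministic quantity $\Gamma$, which we do in Appendix B.

## 7. Large Sales Volumes

When the same flexible products are sold many times, their routes can be described with far less information than $\ln R$ per sale. It suffices to state how many sales use each route. Let $M=\sum_{j:|\mathcal R_j|\ge2}|\mathcal R_j|$ be the total number of routes of the flexible products. Let $D$ be the expected number of sales of the optimal delayed policy fixed in Section 3. Assume $M,D>0$ and set $\mu=D/M$.

**Theorem 7.1 (Additive Value of Delay)** *In every instance,*
$$\mathsf{Del}-\mathsf{Imm}\ \le\ f_{\max}\sqrt{\tfrac12\,DM\,(1+\ln(1+\mu))}.$$
*For all positive even integers $M$ and $\mu$, there is an instance with unit revenues and single-resource routes in which $\mathsf{Del}-\mathsf{Imm}$ is at least an absolute constant times $\sqrt{DM}$.*

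Since $\mathsf{Del}\ge f_{\min}D$, the relative loss from immediate assignments is at most $\rho\sqrt{(1+\ln(1+\mu))/(2\mu)}$. The network may contain any number of inflexible products and of resources with small capacities.

*Proof:* Take $\mathcal J^\circ=\mathcal J$, and let $O_0\in\mathbb Z_+^M$ list the final counts $y_{jp}$ for the flexible products. Without changing these counts, we may let the sales of each product fill its routes in a fixed order. Then $Y_t$ is a function of $(O_0,X_{\le t})$, so the right side of (3) equals $\mathsf{Ent}(O_0)$. Entropy is at most cross-entropy with respect to $M$ independent geometric variables of mean $\mu$. The entries of $O_0$ have expected sum at most $D$, so
$$\mathsf{Ent}(O_0)\ \le\ M\ln(1+\mu)+D\ln(1+1/\mu)\ \le\ M\,(1+\ln(1+\mu)).$$

On triples $(t,o_{<t},j)$ with $j\in\mathcal J$, define
$$q=\mathbb P\{O_{<t}=o_{<t}\}\,Q_t(j)/D,\qquad p=\mathbb P\{O_{<t}=o_{<t}\}\,P_t(j)/D.$$
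Both are probability distributions. By (2) and (3), the Kullback–Leibler divergence of $q$ from $p$ is at most $\mathsf{Ent}(O_0)/D$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathsf{Ent}(O_0)/(2D)}$. Using Lemma 5.1 and (1), we obtain
$$\mathsf{Del}-\mathsf{Imm}\ \le\ \sum_{t\in\mathcal T}\sum_{j\in\mathcal J}f_j\,\mathbb E\,[Q_t(j)-P_t(j)]^+\ \le\ f_{\max}\sqrt{D\,\mathsf{Ent}(O_0)/2}.$$

For the lower bound, run $M/2$ disjoint copies of the following instance one after another. There are two resources, each of capacity $\mu$. The first $\mu$ customers request a product that can use either resource. Each of the next $\mu$ customers requests an inflexible product that uses a uniformly random resource. A delayed policy sells all $2\mu$ units, so $D=\mu M$. Under immediate assignments, some resource has at least $\mu/2$ units left after the first $\mu$ periods. Its remaining demand is binomial with parameters $\mu$ and $1/2$, so $\Omega(\sqrt\mu)$ units go unsold in expectation. The total loss is $\Omega(M\sqrt\mu)=\Omega(\sqrt{DM})$. ■

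## 8. Conclusions

We determined the worst-case value of delaying route assignments in terms of the number of routes per product, the range of revenues and the number of assignment periods. The characterization holds up to an absolute constant and becomes exact as the number of routes grows. The upper bound rests on measuring the cost of a promise by the information that it reveals about the future. Several questions remain. We do not know the exact ratio for small $R$, even with two routes and equal revenues. It would be useful to identify networks on which the conditional distributions in our policy can be sampled efficiently. Finally, our coupling uses the independence of customers across periods, and it is natural to ask which forms of correlation it can tolerate.

## Appendix A: Analysis of the Hard Instances

We prove Proposition 6.2. We build an instance for each large $N$ and let $N\to\infty$ with all other parameters fixed.

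**Customers and Products:**

Block $k$ has $n_k=\lfloor N/f_k\rfloor$ periods, and $\mathcal A$ consists of the last periods of the $K$ blocks. Each period has one customer. The *type* of a customer in block $m$ is a set of pairs $(s,r)$, where $s$ is a period in an earlier block and $r\in\{1,\dots,R\}$. A pair with $s$ in block $k$ belongs to her type with probability
$$p_{km}=1-\exp(-h_{km}f_k/N),$$
independently across pairs and customers.

There is one product for each period and each possible type in that period. It has $R$ routes, numbered $1,\dots,R$, and revenue $f_m$ if the period is in block $m$. A customer buys the product of her period and type if it is offered, and otherwise buys nothing. These choice probabilities are substitutable.

**Resources:**

Call a product together with one of its routes a *booking*. A booking for period $s$ with route $r$ *clashes* with a later booking if the type of the later one contains $(s,r)$. A set of bookings is *allowed* if, for all $k<m$, the number of clashing pairs between blocks $k$ and $m$ is at most
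$$b_{km}=n_k\,(1+H_{km})\,(1-e^{-H_{km}})^R+N^{2/3}.$$
Singletons are allowed, and so are subsets of allowed sets.

For every set $C$ of bookings that is not allowed, create a resource of capacity $|C|-1$ that is used by exactly the routes in $C$. Also give each booking a resource of its own with capacity one. A set of bookings then fits the capacities if and only if it is allowed.

**Revenue under Delayed Assignments:**

We show that, with probability $1-o(1)$, all customers can be served. For $s$ in block $k$, let $e(s,r)$ be the last block containing a customer whose type includes $(s,r)$, with $e(s,r)=k$ if there is none. Give customer $s$ a route $r_s$ minimizing $e(s,r)$, breaking ties by index. For $m>k$, let $W_{sm}$ be the number of customers in block $m$ whose types include $(s,r_s)$.

For each $r$, we have
$$\mathbb P\{e(s,r)<m\}=\exp\Big(-\sum_{m'\ge m}n_{m'}h_{km'}f_k/N\Big)\ \ge\ e^{-H_{km}}.$$
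These events are independent over $r$. Having $W_{sm}>0$ requires $e(s,r)\ge m$ for every $r$, which has probability at most $(1-e^{-H_{km}})^R$.

Given $e(s,1),\dots,e(s,R)$, the variable $W_{sm}$ is zero, binomial with parameters $(n_m,p_{km})$, or this binomial conditioned to be positive. In each case its mean is at most $1+n_mp_{km}\le1+H_{km}$. For the last case, this follows by conditioning on the position of the first success. Therefore,
$$\mathbb E\,W_{sm}\ \le\ (1+H_{km})\,(1-e^{-H_{km}})^R.$$

For fixed $m$, the variables $W_{sm}$ are independent over $s$. Each is at most a binomial variable with mean at most $RH_{km}$, so their variances are bounded uniformly in $N$. By Chebyshev's inequality, their sum over block $k$ exceeds $b_{km}$ with probability $O(N^{-1/3})$. A union bound over $(k,m)$ proves the claim.

When all customers can be served, so can every initial segment of them. The delayed policy that offers every product it can feasibly add then sells to everyone. Hence $\mathsf{Del}\ge(K-o(1))\,N$.

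**Revenue under Periodic Assignments:**

Fix any policy for the schedule $\mathcal A$, and let $G_k\in[0,1]$ be its revenue in block $k$ divided by $N$. Fix $\tau<m$ and condition on everything up to the end of block $\tau$. The routes of all sales so far are now fixed. Each customer in block $m$ independently clashes with none of these sales with probability
$$\prod_{k\le\tau}(1-p_{km})^{NG_k/f_k}=\exp\Big(-\sum_{k\le\tau}h_{km}G_k\Big).$$
With probability $1-O(N^{-1/3})$, the number of such customers exceeds its conditional mean by at most $N^{2/3}$. Every other sale in block $m$ creates a clash with some block $k\le\tau$, so there are at most $\sum_{k\le\tau}b_{km}$ other sales.

Multiply these counts by $f_m/N$ and take a union bound over $(\tau,m)$. With probability $1-o(1)$, the vector $(G_1,\dots,G_K)$ satisfies (5) with an extra $O(N^{-1/3})$ on the right side, where the constants do not depend on the policy. By compactness of $[0,1]^K$, the maximum of $\sum_kg_k$ under these relaxed constraints tends to $\Gamma$. Since $\sum_kG_k\le K$ always, we get $\mathsf{Rev}(\mathcal A)\le(\Gamma+o(1))\,N$. Comparing with $\mathsf{Del}$ proves the proposition. ■

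## Appendix B: Tightness of the Performance Guarantee

We complete the proof of Theorem 6.1. The next lemma says that, under suitable parameters, a periodic policy collects little more than the revenue of one block.

**Lemma B.1** *Suppose that $h_{km}=h_{m-k}$ with $0\le h_1\le h_2\le\cdots$, and that $\beta_{km}\le\beta_{m-k}$ for a nonnegative sequence $(\beta_d)$. Let $\varepsilon=\sum_{d\ge1}(e^{-h_d}+d\,\beta_d)$. Then, for every $\eta>0$,*
$$\Gamma\ \le\ 1+\eta+e^{-\eta h_1}+2\varepsilon.$$

*Proof:* Let $\boldsymbol g$ satisfy (5). We may assume that $\sum_kg_k\ge1$. Let $\tau$ be the first index with $\sum_{k\le\tau}g_k\ge1$. For $m=\tau+d$, we have $h_{km}\ge h_d$ for all $k\le\tau$, so (5) gives $g_m\le e^{-h_d}+\sum_{i\ge d}\beta_i$. Thus $\sum_{m>\tau}g_m\le\varepsilon$.

Let $\sigma=\sum_{k<\tau}g_k<1$. If $\sigma\le\eta$, then $\sigma+g_\tau\le1+\eta$. Otherwise $\tau\ge2$, and the constraint for the pair $(\tau-1,\tau)$ gives $g_\tau\le e^{-\eta h_1}+\varepsilon$. In that case, $\sigma+g_\tau\le1+e^{-\eta h_1}+\varepsilon$. ■

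**Two Routes:**

Let $R=2$ and use $K'=\min\{K,\ 1+\lfloor\log_2\rho\rfloor\}$ blocks, with $f_k=2^{k-1}$ and $h_d=d$. By (4),
$$H_{k,k+d}\ \le\ \sum_{i\ge d}i\,2^{-i}\ =\ (d+1)\,2^{1-d}\ \le\ 2.$$
Using $1-e^{-x}\le x$, we can take $\beta_d=12\,(d+1)^2\,2^{-d}$. Then $\varepsilon$ is an absolute constant, and so is the bound on $\Gamma$ in Lemma B.1 with $\eta=1$. Since $1+\lfloor\log_2\rho\rfloor\ge(1+\ln\rho)/2$, Proposition 6.2 gives an absolute constant $C$ such that
$$V(2,\rho,K)\ \ge\ \min\{K,\ 1+\ln\rho\}/C.\tag{6}$$

**Many Routes:**

Let $a=\ln\ln R$, $H=\ln R-a$ and $\Lambda=H/(a+e)$. Take $R$ large enough that $a\ge2$ and $\Lambda\ge1$. Use $K'=\min\{K,\ \lfloor\Lambda(1+\ln\rho)\rfloor\}$ blocks, with
$$f_k=F\Big(\frac{k-1}{\Lambda}\Big),\qquad F(x)=\min\{e^x,\rho\},\qquad h_d=a+\frac d\Lambda.$$
On $[0,1+\ln\rho]$, we have $e^{x-1}\le F(x)\le e^x$, and $\ln F$ is Lipschitz with constant one. Hence
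$$e^{d/\Lambda-1}\ \le\ f_{k+d}/f_k\ \le\ e^{d/\Lambda}.\tag{7}$$

We first bound $H_{km}$. Direct integration shows that $F(x)\int_x^{1+\ln\rho}du/F(u)\le1$ on this interval. Since $1/F$ is nonincreasing, it follows that $\sum_{m>k}f_k/f_m\le\Lambda$. By (7) and $\sum_{d\ge1}d\,e^{-d/\Lambda}\le\Lambda^2$, we also have $\sum_{m>k}(f_k/f_m)(m-k)/\Lambda\le e\Lambda$. Therefore,
$$H_{km}\ \le\ \Lambda\,(a+e)\ =\ H.$$
For a bound that decays with distance, use (7) and $a+x\le a\,e^{x/2}$ for $x\ge0$ to get
$$H_{k,k+d}\ \le\ ea\sum_{i\ge d}e^{-i/(2\Lambda)}\ \le\ ea\,(1+2\Lambda)\,e^{-d/(2\Lambda)}\ \le\ 9H\,e^{-d/(2\Lambda)}.$$

Next, we bound $\beta_{km}$. Since $e^{-H}=(\ln R)/R$ and $R\ge8$, we have $(1-e^{-H})^{R-4}\le R^{-1/2}$. Bounding the other four factors of $(1-e^{-H_{k,k+d}})^R$ by $H_{k,k+d}$ and using (7), we can take
$$\beta_d=(1+H)\,(9H)^4\,R^{-1/2}\,e^{-d/\Lambda}.$$
Thus
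$$\varepsilon\ \le\ \frac{\Lambda}{\ln R}+(1+H)\,(9H)^4\,\Lambda^2\,R^{-1/2},$$
which tends to zero as $R\to\infty$.

Lemma B.1 with $\eta=a^{-1/2}$ gives $\Gamma\le1+o(1)$, with an error that depends only on $R$. Also, $\lfloor\Lambda(1+\ln\rho)\rfloor\ge(\Lambda-1)(1+\ln\rho)$ and $(\Lambda-1)/\lambda(2R)\to1$. Proposition 6.2 yields
$$V(R,\rho,K)\ \ge\ (1-o(1))\,\min\{K,\ (1+\ln\rho)\,\lambda(2R)\},\tag{8}$$
uniformly in $\rho$ and $K$.

**Equal Revenues:**

Write $\ell=\ln R$ and $\lambda=\lambda(R)$, so that $\lambda\ln\lambda=\ell$. For large $R$, let
$$\delta=\ell^{-2},\qquad K=\lceil\ell^4\rceil,\qquad H=\ell-\ln(8\ln\ell),\qquad f_k=1,\qquad h_{km}=\delta H\,(1-\delta)^{m-k-1}.$$
Then $H_{km}\le H$ and $(1-e^{-H})^R\le\ell^{-8}$. For every $m$, we get
$$\sum_{k<m}\beta_{km}\ \le\ \beta:=K\,(1+H)\,\ell^{-8}=O(\ell^{-3}).$$

Let $\boldsymbol g$ satisfy (5). Define $w_1=0$ and
$$w_{m+1}=(1-\delta)\,w_m+\delta H\,g_m.$$
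Then $w_m=\sum_{k<m}h_{km}g_k$, so $g_m\le e^{-w_m}+\beta$ for all $m\le K$.

We claim that $w_m\le\ln\lambda+1/\ell$ for all $m\le K+1$. If $w_m\le\ln\lambda$, then $w_{m+1}\le\ln\lambda+\delta H\le\ln\lambda+1/\ell$. If $w_m>\ln\lambda$, then
$$Hg_m\ \le\ \frac H\lambda+H\beta\ =\ \ln\lambda-\frac{\ell-H}{\lambda}+H\beta\ \le\ \ln\lambda.$$
The last step holds for large $R$ because $(\ell-H)/\lambda\ge1/\ell$ and $H\beta=O(\ell^{-2})$. In this case $w_{m+1}\le w_m$, and the claim follows by induction.

Summing the recursion gives
$$\delta H\sum_{m\le K}g_m\ =\ w_{K+1}+\delta\sum_{m\le K}w_m\ \le\ (1+\delta K)\,(\ln\lambda+1/\ell).$$
By Proposition 6.2 and $\delta K\ge\ell^2$,
$$V(R,1,\infty)\ \ge\ \frac{H}{(1+\ell^{-2})(\ln\lambda+1/\ell)}\ \ge\ \lambda-\frac{\ln(8\ln\ell)}{\ln\lambda}-\frac{\lambda}{\ell^2}-\frac1{(\ln\lambda)^2}\ =\ \lambda-o(1),\tag{9}$$
where the last step uses $\ln\lambda\sim\ln\ell$.

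**Proof of Theorem 6.1:** The upper bound was proved in Section 6. For all sufficiently large $R$, inequality (8) gives the lower bound with $\kappa_R\ge1/2$ and $\kappa_R\to1$. For the finitely many remaining values of $R$, monotonicity and (6) give it with $\kappa_R=1/(C\,\lambda(2R))$.

Finally, by convexity of $x\ln x$,
$$V(R,1,\infty)\ \le\ \lambda(2R)\ \le\ \lambda(R)+\frac{\ln2}{1+\ln\lambda(R)}.$$
Together with (9), this shows that $V(R,1,\infty)-\lambda(R)\to0$. ■
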